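\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\deff}{\mathrm{deff}}

\begin{document}

\title{\textbf{The smallest design effect in polytomous logistic regression with clumped survey data}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quasi-likelihood and minimum density power divergence estimators for clustered categorical data have their variance multiplied by the design effect $\nu=1+\rho^2(m-1)$. The usual overdispersed multinomial distributions all split a cluster into hidden clumps whose members give the same answer. We ask whether the factor $\nu$ is unavoidable when the law of the clumps is completely unknown, and find that this depends on the number of response categories. If a positive fraction of the clusters is only mildly clumped, the attainable design effect is $\nu$ with two categories, of order $\sqrt{\nu}$ with three, and bounded with four or more. The upper bounds hold on average over the regression coefficients, uniformly over such clumping laws. They are reached by maximizing an explicit concave criterion whose Wald tests are valid under arbitrary clumping. For mixtures of multinomial and Dirichlet-multinomial clusters we prove matching semiparametric lower bounds, with the exact constant for three categories. With five or more categories, ignorance of the clumping law costs nothing there to first order.
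\end{abstract}

\section{Introduction}

Units sampled from one cluster tend to give similar answers. With clusters of size $m$ and intra-cluster correlation $\rho^2$, the covariance matrix of the category counts is $\nu=1+\rho^2(m-1)$ times the multinomial one, so a large cluster is worth about $1/\rho^2$ independent units. The polytomous logistic regression (PLR) model is usually fitted to such data by weighted quasi-likelihood (Binder, 1983; Morel, 1989). Castilla, Ghosh, Mart\'{\i}n and Pardo (2019) extended this method to a family of minimum quasi weighted density power divergence (DPD) estimators. They stress that their estimating equations remain unbiased under overdispersion, unlike those of the $\phi$-divergence estimators of Castilla, Mart\'{\i}n and Pardo (2018). The equations are unbiased because they are linear in the counts, and for the same reason the estimators inherit the whole factor $\nu$.

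Castilla et al.\ (2019) assess their estimators under the Dirichlet-multinomial, random-clumped and $m$-inflated distributions. These three have more in common than their first two moments. Each divides the cluster at random into clumps and lets every clump choose a category independently. This suggests a question: must an estimator that is valid for every way of forming clumps pay the factor $\nu$?

We show that it must for a binary response, and need not for a polytomous one. Suppose that a fraction $a$ of the clusters is multinomial and the rest is Dirichlet-multinomial, while the analyst knows only that the data are clumped. For almost all regression coefficients, the smallest design effect of a regular estimator behaves as follows as $m$ grows.
\begin{center}
\begin{tabular}{lcccc}
\hline
Number of categories & $2$ & $3$ & $4$ & $5$ or more\\
\hline
Quasi-likelihood & $\nu$ & $\nu$ & $\nu$ & $\nu$\\
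Best possible & $\nu$ & $\sim\mathrm{const}\cdot\sqrt{\nu}$ & bounded & $\to 1/a$\\
\hline
\end{tabular}
\end{center}
The value $1/a$ could not be improved by revealing the clumping law and the type of every cluster. The orders $\sqrt\nu$ and $1$ remain attainable, on average over the coefficients, when the Dirichlet-multinomial clusters are replaced by arbitrary clumped ones. The idea is that, when two categories are compared, the counts of the other categories reveal how clumped the cluster is and can be used to weight the comparison without bias.

Earlier efficiency results concern either larger or smaller models. If only the mean is specified, quasi-likelihood with the correct variance cannot be improved (McCullagh, 1983; Chamberlain, 1987). If the distribution is specified, maximum likelihood is available; Neerchal and Morel (1998) studied large clusters in two such families. Quadratic estimating functions (Crowder, 1987) lie in between, but no polynomial of fixed degree improves the order $\nu$ in the table (Remark \ref{rem:poly}). Logistic fits to pairs of categories go back to Begg and Gray (1984). Exploiting an unidentified subset of precise observations is familiar for Gaussian location problems (Liang and Yuan, 2020), where symmetry prevents bias; clumped counts have no such symmetry.

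In probability, clumped laws are called generalized divide and color models (Steif and Tykesson, 2019). The main question there has been whether the colours determine the law of the partition; see also Bj\"ornberg et al.\ (2020). Our binary case follows from the rank computation of Forsstr\"om and Steif (2019). For three categories we use the algebra of weighted power sums studied by Sergeev and Veselov (2004), Brookner et al.\ (2016) and Etingof and Rains (2016). We know of no earlier efficiency bound for the category probabilities under an unknown clumping law.

Section \ref{sec:model} describes the model. Section \ref{sec:est} introduces the estimators and bounds their design effect, and Section \ref{sec:low} gives the lower bounds. Tests and influence functions are treated in Sections \ref{sec:wald} and \ref{sec:if}. Section \ref{sec:ex} works out the three distributions above, and Section \ref{sec:con} concludes. All proofs are in the Appendix.

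\section{Clumped Samples and Quasi Weighted Estimators}\label{sec:model}

Let $\pi=(\pi_1,\dots,\pi_{d+1})^T$ be a probability vector with positive entries, let $e_1,\dots,e_{d+1}$ be the unit vectors, and put $\Delta(\pi)=\mathrm{diag}(\pi)-\pi\pi^T$. A superscript $*$ deletes the last entry of a vector, or the last row and column of a square matrix.

\begin{definition}
A \emph{pattern} is a partition $b=(b_1,\dots,b_K)$ of the integer $m$ into clump sizes. We write $P_{\pi,b}$ for the law of $Y=\sum_j b_je_{\xi_j}$, where $\xi_1,\dots,\xi_K$ are independent with law $\pi$. For a probability law $G$ on patterns, the \emph{clumped law} is $P_{\pi,G}=\sum_bG(b)P_{\pi,b}$.
\end{definition}

With $\nu(b)=\sum_jb_j^2/m$ and $\nu(G)=\sum_bG(b)\nu(b)$, a clumped law has
\[
\E[Y]=m\pi,\qquad \mathrm{Var}[Y]=\nu(G)\,m\Delta(\pi).
\]
The pattern $(1,\dots,1)$ gives the multinomial law. The $m$-inflated law (Altham, 1976; Cohen, 1976) replaces this pattern by $(m)$ with probability $\rho^2$. The random-clumped law (Morel and Nagaraj, 1993) has one clump of size $\mathrm{Bin}(m,\rho)$, the other clumps being single units. The Dirichlet-multinomial law with parameter $\theta\pi$ (Mosimann, 1962) arises when $G$ is the Ewens law with parameter $\theta$, and then $\rho^2=1/(1+\theta)$.

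The survey has $H$ strata, with $n_h$ clusters in stratum $h$, $n=\sum_hn_h$ and $n_h/n\to\eta_h>0$. Cluster $(h,i)$ has a covariate vector $x_{hi}\in\mathbb{R}^{k+1}$ with first entry $1$, a sampling weight $w_{hi}>0$, a size $m_{hi}$ and an unobserved pattern $b_{hi}$. Given these, its count vector $Y_{hi}$ has law $P_{\pi(x_{hi},\beta),b_{hi}}$, where
\[
\pi_r(x,\beta)=\frac{\exp(x^T\beta_r)}{\sum_{l=1}^{d+1}\exp(x^T\beta_l)},\qquad \beta=(\beta_1^T,\dots,\beta_d^T)^T,\quad\beta_{d+1}=0 .
\]
Clusters are independent, and identically distributed within each stratum. Expectations over the survey mix the strata with weights $\eta_h$. We assume that $x$, $w$ and $m$ are bounded and that $\E[xx^T]$ is nonsingular. The law of the pattern is unknown and may depend in any way on the stratum and on $(x,w,m)$.

For $r<s$ put
\[
\pi_{rs}=\pi_r+\pi_s,\qquad N_{rs}=y_r+y_s,\qquad \ell_{rs}=\pi_sy_r-\pi_ry_s,\qquad e_{rs}=e_r-e_s .
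\]
The DPD estimator with tuning parameter $\lambda$ solves $\sum_{h,i}w_{hi}\psi^*(Y_{hi})\otimes x_{hi}=0$, where
\begin{equation}\label{dpd}
\psi(y)=\Delta(\pi)\,\mathrm{diag}^{\lambda-1}(\pi)(y-m\pi)
=\sum_{r<s}\Big(\pi_r^\lambda+\pi_s^\lambda-\sum_l\pi_l^{1+\lambda}\Big)\ell_{rs}e_{rs}.
\end{equation}
Indeed, the $r$th entry of either expression is $\pi_r^\lambda(y_r-m\pi_r)-\pi_r\sum_s\pi_s^\lambda(y_s-m\pi_s)$. The case $\lambda=0$ is the maximum quasi weighted likelihood estimator. Let $V_0$ be the asymptotic covariance matrix of that estimator when all clusters are multinomial. If $\sqrt n(\widehat\beta-\beta)$ has asymptotic covariance matrix $V$, we call the largest eigenvalue of $V_0^{-1}V$ the \emph{design effect} of $\widehat\beta$ and denote it by $\deff(\beta)$. With a common $\nu$ and equal sampling weights, it equals $\nu$ for $\lambda=0$, and by the Gauss--Markov theorem it is at least $\nu$ for every $\lambda$.

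\section{The Collapsed-Table Weighted Estimators}\label{sec:est}

Let $y^{(rs)}$ be the table of $d$ counts obtained by merging categories $r$ and $s$. We replace the coefficients in (\ref{dpd}) by functions $g_{rs}=g_{rs}(y^{(rs)};\pi)$ of these collapsed tables:
\begin{equation}\label{psi}
\psi_g(y)=\sum_{r<s}g_{rs}\,\ell_{rs}\,e_{rs}.
\end{equation}
For $c\in\mathbb{R}^{d+1}$, let $\pi(\epsilon)$ be the probability vector proportional to $(\pi_re^{\epsilon c_r})_r$. For a fixed real function $\psi$ of the counts, write $\dot\psi(c)$ for the derivative of $\E_{\pi(\epsilon),G}[\psi]$ at $\epsilon=0$.

\begin{theorem}\label{th:id}
Let $\psi=g_{rs}\ell_{rs}$, and let $S_{rs}$ be the sum of $b_j^2$ over the clumps with $\xi_j\in\{r,s\}$. Under every clumped law $P_{\pi,G}$,
\[
\E[\psi]=0,\qquad
\dot\psi(c)=\frac{\pi_r\pi_s}{\pi_{rs}}(c_r-c_s)\,\E[g_{rs}N_{rs}],\qquad
\E[\psi^2]=\pi_r\pi_s\,\E[g_{rs}^2S_{rs}].
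\]
\end{theorem}

For $d=1$ the collapsed table is the constant $m$, and (\ref{psi}) offers nothing new. For $d\ge2$ our main choice is
\begin{equation}\label{weight}
g_{rs}=\exp\{-X_{rs}^2/(2\kappa)\},\qquad
X^2_{rs}=\frac{(N_{rs}-m\pi_{rs})^2}{m\pi_{rs}}+\sum_{t\ne r,s}\frac{(y_t-m\pi_t)^2}{m\pi_t},
\end{equation}
with a tuning parameter $\kappa\ge1$. Letting $\kappa\to\infty$ gives quasi-likelihood.

\begin{definition}\label{def:est}
Let the $g_{rs}$ be nonnegative and continuously differentiable in $\pi$. Let $\widetilde\beta$ be a $\sqrt n$-consistent pilot estimator, such as the maximum quasi weighted likelihood estimator. The \emph{collapsed-table weighted estimator} $\widehat\beta_g$ maximizes
\begin{equation}\label{crit}
\frac1n\sum_{h,i}w_{hi}\sum_{r<s}\widetilde\pi_{rs}\,g_{rs}(Y_{hi}^{(rs)};\widetilde\pi)
\Big\{Y_{hir}\log\frac{\pi_r}{\pi_{rs}}+Y_{his}\log\frac{\pi_s}{\pi_{rs}}\Big\},
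\end{equation}
where $\pi=\pi(x_{hi},\beta)$ and $\widetilde\pi=\pi(x_{hi},\widetilde\beta)$ in each summand.
\end{definition}

The criterion is a weighted binary logistic log-likelihood, so it is concave in $\beta$.

\subsection{Asymptotic distribution and design effect}

Define
\[
\Psi=\E\Big[w\sum_{r<s}\frac{\pi_r\pi_s}{\pi_{rs}}g_{rs}N_{rs}\,e^*_{rs}e_{rs}^{*T}\otimes xx^T\Big],\qquad
\Omega=\E\big[w^2\psi_g^*\psi_g^{*T}\otimes xx^T\big].
\]

\begin{theorem}\label{th:an}
Suppose that $\Psi$ is nonsingular, as it is whenever all $g_{rs}>0$. Then, whatever the law of the patterns, $\Omega$ is nonsingular and
\[
\sqrt n(\widehat\beta_g-\beta)\xrightarrow{\ \mathcal L\ }\mathcal N(0,V),\qquad V=\Psi^{-1}\Omega\Psi^{-1}.
\]
\end{theorem}

The variance of quasi-likelihood is governed by the mean of $\nu(b)$. Our first main result replaces this mean by a quantile when there are at least four categories, and by the geometric mean of the two when there are three.

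\begin{theorem}\label{th:up}
Let $d\ge2$, let all clusters have size $m$, and use the weights (\ref{weight}). Suppose that
\[
\Pr\{\nu(b)\le\kappa\mid x,w\}\ge a>0\quad\text{almost surely},
\]
and put $\nu=\E[\nu(b)]$. Hold the law of $(x,w,b)$ fixed and let $\beta$ range over a compact set $B$. Then $\deff(\beta)\le C\nu/a^2$ on $B$, and
\[
\int_B\deff(\beta)\,d\beta\ \le\ \frac{C}{a^2}\times
\begin{cases}\sqrt{\kappa\nu},&d=2,\\ \kappa,&d\ge3.\end{cases}
\]
The constant $C$ depends only on $d$, $B$ and the law of $(x,w)$. In particular it does not depend on $m$, $\kappa$ or the law of the patterns.
\end{theorem}

By Markov's inequality, the same bounds with $C/\epsilon$ in place of $C$ hold pointwise outside a subset of $B$ of Lebesgue measure $\epsilon$.

\section{The Smallest Attainable Design Effect}\label{sec:low}

\begin{definition}
Let $\U_m(\pi)$ be the space of all real functions $\psi$ of the counts with $\E_{\pi,b}[\psi]=0$ for every pattern $b$. The \emph{efficient information} $I(\pi,G)$ is the symmetric matrix with
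\[
c^TI(\pi,G)c=\sup\big\{\dot\psi(c)^2:\ \psi\in\U_m(\pi),\ \E_{\pi,G}[\psi^2]\le1\big\}.
\]
\end{definition}

The right side is the squared norm of the projection of the score onto $\U_m(\pi)$ in $L^2(P_{\pi,G})$, so it is a quadratic form in $c$. Linear functions show that $I(\pi,G)\ge m\Delta(\pi)/\nu(G)$.

By a \emph{finite design} we mean that $H=1$, $w=1$, all clusters have size $m$, and $x$ takes finitely many values, each with its own unknown pattern law $G_x$.

\begin{theorem}\label{th:info}
\begin{description}
\item[a)] In a finite design, suppose that each $G_x$ gives positive probability to every pattern. Then the limit law of any regular estimator of $\beta$ is $\mathcal N(0,\mathcal I^{-1})$ convolved with another law, where $\mathcal I=\E[I^*(\pi(x,\beta),G_x)\otimes xx^T]$.
\item[b)] Let $d\ge2$. For any $m$, $\pi$ and $G$, the equality $I(\pi,G)=m\Delta(\pi)/\nu(G)$ holds if and only if all clumps have the same nonrandom size.
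\end{description}
\end{theorem}

Thus quasi-likelihood is almost never efficient for a polytomous response. To find how much can be gained, fix $0<a<1$ and $\theta>0$, and let
\begin{equation}\label{mix}
G_m=a\,\delta_{(1,\dots,1)}+(1-a)\,\mathrm{Ewens}(\theta),\qquad \nu(G_m)=1+\frac{1-a}{1+\theta}(m-1).
\end{equation}
This law gives positive probability to every pattern. Call $\pi$ \emph{generic} if different sets of categories have different probabilities. For $d=1$ this means $\pi_1\ne1/2$. For $d=2$ it means that the $\pi_r$ are distinct and none equals $1/2$. The following is our second main result.

\begin{theorem}\label{th:main}
\begin{description}
\item[a)] If $d=1$ and $\pi$ is generic, then $I(\pi,G)=m\Delta(\pi)/\nu(G)$ for all $m$ and $G$.
\item[b)] If $d=2$ and $\pi$ is generic, then
\[
\lim_{m\to\infty}\frac{I(\pi,G_m)}{\sqrt m}
=\frac{a^2}{2\Gamma(\frac12)(1-a)}\sum_{r<s}
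\frac{\pi_r\pi_s(1+\theta\pi_{rs})}{f_t\,\pi_t^{1/2}\,\pi_{rs}^{5/2}}\;e_{rs}e_{rs}^T .
\]
Here $t$ is the category other than $r$ and $s$, and $f_t$ is the $\mathrm{Beta}(\theta\pi_t,\theta\pi_{rs})$ density at $\pi_t$.
\item[c)] If $d=3$, then $C^{-1}m\Delta(\pi)\le I(\pi,G_m)\le(am+C)\Delta(\pi)$, with $C$ independent of $m$.
\item[d)] If $d\ge4$, then $I(\pi,G_m)/m\to a\Delta(\pi)$.
\end{description}
\end{theorem}

\begin{corollary}\label{cor}
In a finite design with $G_x=G_m$ for all $x$, and for almost every $\beta$, the largest eigenvalue of $V_0^{-1}\mathcal I^{-1}$ behaves as in the last row of the table in Section 1. For $d=2$ and $d=3$, the weights (\ref{weight}) with $\kappa=1$ attain its order. Moreover, $V\mathcal I$ tends to the identity as $m\to\infty$ in the following cases:
\begin{description}
\item[a)] $d\ge4$, with the weights (\ref{weight}) and $\kappa=\log m$;
\item[b)] $d=2$, with $g_{rs}=(1+\theta\pi_{rs})B_t(y_t)/(f_t\pi_{rs}^2)$, where $B_t$ is the $\mathrm{Bin}(m-1,\pi_t)$ mass function.
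\end{description}
\end{corollary}

In particular, the exponents of $\nu$ in the integrated bound of Theorem \ref{th:up} are optimal. The weights in b) use a working value of $\theta$, but by Theorem \ref{th:an} the estimator is valid whether or not that value is right.

\begin{remark}\label{rem:poly}
For any $d$, if the supremum defining $I(\pi,G_m)$ is restricted to polynomials of a fixed degree, it stays bounded as $m\to\infty$. Such estimating functions therefore have a design effect of order at least $\nu$.
\end{remark}

\section{Testing Linear Hypotheses}\label{sec:wald}

Consider $H_0:M^T\beta=l$, where $M$ has full column rank $q$. Let $\widehat\Psi$ be minus the Hessian of (\ref{crit}) at $\widehat\beta_g$, and let $\widehat\Omega$ be the average outer product of the gradients of its $n$ cluster terms there. Put $\widehat V=\widehat\Psi^{-1}\widehat\Omega\widehat\Psi^{-1}$ and
\[
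W_n=n(M^T\widehat\beta_g-l)^T(M^T\widehat VM)^{-1}(M^T\widehat\beta_g-l).
\]

\begin{theorem}\label{th:wald}
Let $\beta_0$ satisfy $H_0$ and the condition of Theorem \ref{th:an}. Under $\beta_0+n^{-1/2}\gamma$ and any fixed law of the patterns, $W_n$ is asymptotically chi-square with $q$ degrees of freedom and noncentrality $\gamma^TM(M^TVM)^{-1}M^T\gamma$.
\end{theorem}

The test therefore has the correct asymptotic level under all clumping laws, and a reduction of $M^TVM$ by some factor divides the number of clusters needed for a given local power by that factor.

\section{Influence Function}\label{sec:if}

At the multinomial model, one outlying cluster has influence of order one on a DPD estimator, however large $m$ is. Clipping the standardized residual $(y-m\pi)/\sqrt m$ and recentring it gives an influence of order $m^{-1/2}$. One may hope to combine that protection with unbiasedness under clumping. With three categories this is impossible, although the variance can be reduced.

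In a finite design, the influence function $\mathrm{IF}(x,y)$ at the multinomial model, for an estimating equation unbiased for every $x$ and every pattern, has two properties. Its coordinates belong to $\U_m(\pi(x,\beta))$ for each $x$, and its covariance with the score $(y-m\pi)^*\otimes x$ is the identity.

\begin{theorem}\label{th:if}
Consider a finite design with $d\le2$ and all $\pi(x,\beta)$ generic. There is $\epsilon_0>0$, independent of $m$, such that every function with these two properties satisfies $\max_{x,y}\|\mathrm{IF}(x,y)\|\ge\epsilon_0$.
\end{theorem}

So in this setting the DPD estimators already have the optimal order of gross-error sensitivity. The simulations of Castilla et al.\ (2019), which use three categories, show a tension of the same kind. Under contamination the minimum Hellinger distance estimator wins when $\rho^2$ is small and loses when it is larger.

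\section{Illustrative Example: Three Overdispersed Distributions}\label{sec:ex}

Take $d\ge2$, an intercept-only model, equal sampling weights and a fixed $\rho\in(0,1)$. Each DPD estimator has the same asymptotic variance under the following three distributions. Collapsed-table weights separate them.

\begin{description}
\item[$m$-inflated.] With $g_{rs}=\mathbf 1\{N_{rs}<m\}$, the design effect tends to $1/(1-\rho^2)$ as $m\to\infty$. For three equally likely categories, with the values $m=21$ and $\rho^2=0.25$ used by Castilla et al.\ (2019), it is below $1.34$, whereas $\nu=6$.
\item[Random-clumped.] With $g_{rs}=\{1-N_{rs}/(m\pi_{rs})\}_+^2$, which uses a pair only if it is under-represented, the design effect has a finite limit. For equally likely categories the limit is $d/\{(d-1)(1-\rho)\}$. Here almost every cluster contains a large clump, so the hypothesis of Theorem \ref{th:up} with bounded $\kappa$ is not necessary for a bounded design effect.
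\item[Dirichlet-multinomial.] The Fisher information of a cluster is bounded in $m$ even if $\theta$ is known, so the order $\nu$ cannot be improved.
\end{description}

Both weight functions give unbiased equations under every clumped law.

\section{Concluding Remarks}\label{sec:con}

Under unknown clumping, the number of response categories determines how much of the design effect can be removed. The gain rests on the clumping assumption. That assumption includes the three standard distributions but is stronger than a specification of two moments, and without it the estimators of Definition \ref{def:est} can be inconsistent.

Several points remain open. For four categories we have the order of the efficient information but not its limiting constant. Theorem \ref{th:if} is proved only for $d\le2$. Finally, our limits take $n\to\infty$ before $m\to\infty$, and we have not studied how many clusters are needed for the gains to appear.

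\appendix
\section{Appendix}

Throughout, $C$ denotes a positive constant that does not depend on $m$ and may change from line to line.

\subsection*{Proof of Theorem \ref{th:id}}

Work under $P_{\pi',G}$, and condition on the pattern and on the categories of the clumps with $r$ and $s$ identified. This fixes $Y^{(rs)}$ and $S_{rs}$. The clumps in $\{r,s\}$ then fall in $r$ independently, with probability $\pi_r'/\pi'_{rs}$. Since $\ell_{rs}=\pi_{rs}Y_r-\pi_rN_{rs}$, its conditional mean is $N_{rs}(\pi_{rs}\pi'_r/\pi'_{rs}-\pi_r)$. This vanishes at $\pi'=\pi$, and its derivative along $\pi'=\pi(\epsilon)$ is $N_{rs}\pi_r\pi_s(c_r-c_s)/\pi_{rs}$. At $\pi'=\pi$ the conditional variance is $\pi_r\pi_sS_{rs}$. The three identities follow. \qed

\subsection*{Proof of Theorems \ref{th:an} and \ref{th:wald}}

With pilot value $\beta'$ and $\pi'=\pi(x,\beta')$, one cluster contributes the gradient
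\[
u(\beta,\beta')=w\sum_{r<s}\frac{\pi'_{rs}}{\pi_{rs}}\,g_{rs}(Y^{(rs)};\pi')\,\ell_{rs}\,e^*_{rs}\otimes x .
\]
At the true value $\beta_0$, Theorem \ref{th:id} shows that $u(\beta_0,\beta')$ has mean zero in every stratum and for every $\beta'$. Hence its derivative in $\beta'$ also has mean zero. All these functions are continuous and locally bounded, so the mean value theorem, the uniform law of large numbers and the central limit theorem give
\[
n^{-1/2}\sum_{h,i}u_{hi}(\beta_0,\widetilde\beta)=n^{-1/2}\sum_{h,i}u_{hi}(\beta_0,\beta_0)+o_P(1)\xrightarrow{\ \mathcal L\ }\mathcal N(0,\Omega).
\]
Minus the Hessian of (\ref{crit}) converges in probability to $\Psi$, uniformly on shrinking neighbourhoods of $\beta_0$. By concavity the maximizer exists with probability tending to one, and
\[
\sqrt n(\widehat\beta_g-\beta_0)=\Psi^{-1}n^{-1/2}\sum_{h,i}u_{hi}(\beta_0,\beta_0)+o_P(1).
\]
If all $g_{rs}>0$, then $\Psi$ is nonsingular because the $e_{rs}^*$ span $\mathbb{R}^d$ and $\E[xx^T]$ is nonsingular.

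By the second identity of Theorem \ref{th:id}, $\Psi$ is the covariance of $u(\beta_0,\beta_0)$ with the score for $\beta$. If $v^T\Omega v=0$, then $v^Tu=0$ almost surely, so $v^T\Psi=0$ and $v=0$. The same covariance identity and Le Cam's third lemma give the limit $\mathcal N(\gamma,V)$ for $\sqrt n(\widehat\beta_g-\beta_0)$ under the local alternatives. Finally, $\widehat V\to V$ in probability by the uniform law of large numbers and contiguity. \qed

\subsection*{Proof of Theorem \ref{th:up}}

We need an anti-concentration bound that holds for all clump sizes. Its proof uses the random mapping interpretation of Hurwitz sums; see Pitman (2001).

\begin{lemma}\label{lem:ac}
Let $b_1,\dots,b_K>0$ and $S=\sum_jb_j^2$. Let $Q,U_1,\dots,U_K$ be independent and uniform on $(0,1)$. Then $Z=\sum_jb_j(\mathbf 1\{U_j\le Q\}-Q)$ has a density bounded by $2/\sqrt S$. Consequently $\E\exp(-Z^2/R^2)\le4R/\sqrt S$ for all $R>0$.
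\end{lemma}

\begin{proof}
By scaling, assume $\sum_jb_j=1$, and write $b_A=\sum_{j\in A}b_j$. Summing over the set $A=\{j:U_j\le Q\}$ gives the density
\[
f(z)=\sum_A\mathbf 1\{0<b_A-z<1\}(b_A-z)^{|A|}(1-b_A+z)^{K-|A|}.
\]
It is bounded, and as $z\to0$ from either side it tends to $T-1$, where $T=\sum_Ab_A^{|A|}(1-b_A)^{K-|A|}$.

Put $X(q)=\sum_jb_j(\mathbf 1\{U_j\le q\}-q)$, and let $Q'$ be another independent uniform variable. Viewing $(0,1)$ as a circle, $X(Q)-X(Q')$ is the mass of the arc from $Q'$ to $Q$ minus the length of that arc. It therefore has the law of $Z$. Hence $\E e^{i\tau Z}=\E|\int_0^1e^{i\tau X(q)}dq|^2\ge0$. By Fourier inversion, every Gaussian smoothing of $f$ is largest at $0$. Letting the bandwidth tend to zero gives $f\le T-1$ almost everywhere.

Let $F$ be a random map of $\{1,\dots,K\}$ to itself whose values are independent with law $(b_j)$. The term of $T$ indexed by $A$ is the probability that $A$ is a union of components of $F$. Each component contains exactly one cycle, so such sets $A$ are as numerous as the sets that $F$ permutes. Therefore
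\[
T=\sum_A|A|!\prod_{j\in A}b_j=\int_0^\infty\prod_j(1+ub_j)e^{-ub_j}\,du .
\]
The function $\{v-\log(1+v)\}/v^2$ is decreasing and $b_j\le\sqrt S$. So the integrand is at most $(1+u\sqrt S)e^{-u\sqrt S}$, whose integral is $2/\sqrt S$.
\end{proof}

The probabilities $\pi_r(x,\beta)$ are bounded below for $\beta\in B$. Fix a pattern with $\nu(b)\le\kappa$. Then $\E_{\pi,b}[X^2_{rs}]=(d-1)\nu(b)\le(d-1)\kappa$. Jensen's inequality, applied to the law with density $N_{rs}/(m\pi_{rs})\le1/\pi_{rs}$ relative to $P_{\pi,b}$, gives
\begin{equation}\label{sens}
\E_{\pi,b}[g_{rs}N_{rs}]\ge m\pi_{rs}\exp\{-(d-1)/(2\pi_{rs})\}.
\end{equation}
Hence the eigenvalues of $\Psi$ are at least $am/C$. Those of $V_0$ are at least $1/(Cm)$. By Theorem \ref{th:id},
\begin{equation}\label{deffb}
\deff(\beta)\le\frac{C}{a^2m}\,\mathrm{trace}\,\Omega\le\frac{C}{a^2m}\sum_{r<s}\E[g_{rs}^2S_{rs}].
\end{equation}
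Since $g_{rs}\le1$ and $S_{rs}\le S=m\nu(b)$, the pointwise bound follows.

Now fix $x$ and $b$. For fixed slopes, the map from the intercepts to $\pi^*$ is a diffeomorphism with Jacobian $\prod_r\pi_r$. So the image of Lebesgue measure on $B$ under $\beta\mapsto\pi^*(x,\beta)$ has a bounded density, supported in a compact part of the open simplex, uniformly in $x$. Put $R^2=3m\kappa$.

If $d=2$, let $t$ be the third category. Then $g^2_{rs}\le\exp\{-(Y_t-m\pi_t)^2/R^2\}$, and Lemma \ref{lem:ac} gives
\[
\int_B\E_{\pi,b}[g_{rs}^2S_{rs}]\,d\beta\le CR\sqrt S\le Cm\sqrt{\kappa\nu(b)}.
\]

If $d\ge3$, take distinct $t,u\notin\{r,s\}$ and set
\[
q_1=\pi_t,\qquad q_2=\frac{\pi_u}{1-\pi_t},\qquad Z_1=Y_t-mq_1,\qquad Z_2=Y_u-(m-Y_t)q_2 .
\]
Since $Z_2=Y_u-m\pi_u+q_2Z_1$, we have $Z_1^2+Z_2^2\le3mX^2_{rs}$. Let $S'$ be the sum of $b_j^2$ over the clumps outside category $t$, so that $S_{rs}\le S'\le S$. Then
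\[
\int_B\E_{\pi,b}[g_{rs}^2S_{rs}]\,d\beta\le C\int_0^1\!\!\int_0^1\E\big[e^{-Z_1^2/R^2}S'e^{-Z_2^2/R^2}\big]\,dq_2\,dq_1 .
\]
The law of the set of clumps outside $t$ depends only on $q_1$. Given that set, its members fall in $u$ independently with probability $q_2$. By Lemma \ref{lem:ac}, the conditional mean of $S'e^{-Z_2^2/R^2}$ has integral over $q_2$ at most $4R\sqrt{S'}\le4R\sqrt S$. A second application, to $q_1$, bounds the double integral by $16R^2=48m\kappa$.

Insert these bounds in (\ref{deffb}), average over $(x,b)$, and use $\E\sqrt{\nu(b)}\le\sqrt\nu$. \qed

\subsection*{Proof of Theorem \ref{th:info}}

a) Fix $x$ and write $P=P_{\pi,G_x}$. Let $S_r$ be the score in direction $e_r$, and let $\overline S_r$ be its projection onto $\U_m(\pi)$. The orthogonal complement of $\U_m(\pi)$ in $L^2(P)$ is spanned by the ratios $P_{\pi,b}/P$. Thus $S_r-\overline S_r=\sum_b\alpha_{x,r}(b)P_{\pi,b}/P$, and taking expectations gives $\sum_b\alpha_{x,r}(b)=0$. For $\beta'$ near $\beta$,
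\[
G_{x,\beta'}=G_x-\sum_{r\le d}x^T(\beta'_r-\beta_r)\,\alpha_{x,r}
\]
is therefore a probability law. The laws $P_{\pi(x,\beta'),G_{x,\beta'}}$ form a smooth submodel on a finite sample space. Its score at $\beta$ is $(\overline S_1,\dots,\overline S_d)^T\otimes x$ and its information is $\mathcal I$. The claim is H\'ajek's convolution theorem for this submodel (van der Vaart, 1998, Theorem 8.8).

b) Let $L=c^T(Y-m\pi)$ with $c_1\ne c_2$. The projection of the score onto the span of $L$ is $L/\nu(G)$. If equality holds, this is also its projection onto $\U_m(\pi)$, so $\dot\psi(c)=\E[\psi L]/\nu(G)$ for all $\psi\in\U_m(\pi)$.

Let $b_0$ be the smallest clump size that occurs with positive probability, and take $\psi=\ell_{12}\mathbf 1\{N_{12}=b_0\}$. The event $N_{12}=b_0$ has positive probability because $d\ge2$, and on it $S_{12}=b_0^2$. Also, $L-(c_1-c_2)\ell_{12}/\pi_{12}$ is a function of $Y^{(12)}$. Theorem \ref{th:id} then gives $\E[\psi L]=b_0\dot\psi(c)\neq0$. Hence $\nu(G)=b_0$, which forces every clump to have size $b_0$. Conversely, in that case $Y/b_0$ is multinomial and the score is $L/b_0$. \qed

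\subsection*{Proof of Theorem \ref{th:main}}

The lower bounds on the variance must cover all of $\U_m(\pi)$, not only the functions (\ref{psi}). We first show that for $d\le2$ little else is available. The local argument is the formal neighbourhood method of Brookner et al.\ (2016).

\begin{lemma}\label{lem:alg}
Let $\pi$ be generic. If $d=1$, then $\U_m(\pi)$ is spanned by $\ell_{12}$. If $d=2$, there is $D_0$, independent of $m$, such that every $\psi\in\U_m(\pi)$ is the sum of a function $\sum_{r<s}g_{rs}(y^{(rs)})\ell_{rs}$ and a polynomial of degree at most $D_0$.
\end{lemma}

\begin{proof}
Identify a signed measure $\mu$ on the count vectors with the homogeneous polynomial $F(z)=\sum_y\mu(y)z^y$ of degree $m$. Then $P_{\pi,b}$ corresponds to $\prod_j\sigma_{b_j}(z)$, where $\sigma_l(z)=\sum_r\pi_rz_r^l$. Write $z=\sigma_1(z)\mathbf 1+\tau$ with $\tau\in W=\{\tau:\sum_r\pi_r\tau_r=0\}$, and expand
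\[
F=\sum_{l=0}^m\sigma_1(z)^{m-l}F_l(\tau),\qquad F_l\text{ homogeneous of degree }l .
\]
Let $\mathcal S$ be the algebra of polynomials on $W$, and $\mathcal A$ the subalgebra generated by $1$ and the $\sigma_l(\tau)$, $l\ge2$. By the binomial theorem, $\mu$ is in the span of the $P_{\pi,b}$ if and only if all $F_l\in\mathcal A$. This span is the annihilator of $\U_m(\pi)$.

If $d=1$, then $\tau=v(\pi_2,-\pi_1)$, $\sigma_2(\tau)=\pi_1\pi_2v^2$ and $\sigma_3(\tau)=\pi_1\pi_2(\pi_2-\pi_1)v^3$. So $\mathcal A$ contains $v^l$ exactly when $l\ne1$, and $\U_m(\pi)$ has dimension one.

Let $d=2$ and $\partial_{rs}=\pi_s\partial_r-\pi_r\partial_s$, which is a derivative along $W$. Let $\mathcal Q$ be the graded algebra of $f\in\mathcal S$ such that $\partial_{rs}f=0$ on $\{\tau_r=\tau_s\}$ for all $r<s$. It contains $\mathcal A$. The measure $\mu$ annihilates all functions $g_{rs}\ell_{rs}$ if and only if $(\pi_sz_r\partial_r-\pi_rz_s\partial_s)F=0$ on $\{z_r=z_s\}$ for all $r<s$, that is, if and only if all $F_l\in\mathcal Q$. It annihilates the polynomials of degree at most $D_0$ if and only if the derivatives of $F$ up to that order vanish at $z=\mathbf 1$, that is, $F_l=0$ for $l\le D_0$. By duality, it suffices to prove that $\mathcal Q/\mathcal A$ has finite dimension.

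We may work over $\mathbb{C}$. The algebra $\mathcal S$ is a finite module over $\mathbb{C}[\sigma_2,\sigma_3]$, because no nonempty subset of the weights sums to zero (Brookner et al., 2016, Proposition 2.6). So $\mathcal A$ is finitely generated and $\mathcal Q/\mathcal A$ is a finite graded $\mathcal A$-module. It is enough to show that this module vanishes at the maximal ideal $\mathfrak m$ of $\mathcal A$ defined by any point $\tau^0\ne0$ of $W$.

The numbers $\sigma_l(\tau^0)$ determine the measure $\sum_r\pi_r\delta_{\tau^0_r}$, and by genericity this measure determines $\tau^0$. Hence $\tau^0$ is the only point above $\mathfrak m$. The $\mathfrak m$-adic completion $\widehat{\mathcal S}$ is therefore the ring of formal power series at $\tau^0$, and $\widehat{\mathcal A}$ is the closure of $\mathcal A$ in it. Now $\mathcal A$ contains $\sum_r\pi_r\phi(\tau_r)$ for every polynomial $\phi$. By Hermite interpolation, $\widehat{\mathcal A}$ contains
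\[
\sum_{r:\ \tau_r^0=\zeta}\pi_r(\tau_r-\zeta)^l\qquad\text{for all }\zeta\text{ and }l .
\]
If the $\tau_r^0$ are distinct, this gives $\widehat{\mathcal A}=\widehat{\mathcal S}$. Otherwise, say $\tau^0_1=\tau^0_2\ne\tau^0_3$, and use the coordinates $u=\tau_3-\tau_3^0$ and $v=\tau_1-\tau_2$. Then $\widehat{\mathcal A}$ contains $u$ and the weighted central moments of $(\tau_1,\tau_2)$. The second and third of these are nonzero multiples of $v^2$ and $v^3$, since $\pi_1\ne\pi_2$. Thus $\widehat{\mathcal A}\supset\mathbb{C}[[u,v^2,v^3]]$, and this ring contains $\mathcal Q$ because $\partial_{12}=\pi_{12}\partial_v$. In both cases the completion of $\mathcal Q/\mathcal A$ at $\mathfrak m$ is zero, and so is its localization.
\end{proof}

\noindent\emph{Part a).} This follows from Lemma \ref{lem:alg}, since $\ell_{12}=y_1-m\pi_1$.

\medskip
For the other parts write $P_{\pi,G_m}=aP_0+(1-a)P_1$, with $P_0$ multinomial and $P_1$ Dirichlet-multinomial. Let $\E_0,\E_1$ be the expectations and $S_0,S_1$ the scores in a fixed direction $c$. Then $S_0=c^T(y-m\pi)$ and
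\begin{equation}\label{split}
\dot\psi(c)=a\,\E_0[\psi S_0]+(1-a)\,\E_1[\psi S_1],\qquad \E_1[S_1^2]\le C .
\end{equation}
The last bound holds because $P_1$ is obtained from the $\mathrm{Dirichlet}(\theta\pi)$ law by a Markov kernel that does not involve $\pi$. Let $\varphi$ be the Dirichlet density and $T_\delta=\{y:\min_ry_r\ge\delta m\}$. By Stirling's formula,
\begin{equation}\label{llt}
m^dP_1(y)/\varphi(y/m)\to1\quad\text{uniformly on }T_\delta .
\end{equation}
The analogous statement holds for collapsed tables, which are again Dirichlet-multinomial.

When $d=2$, we index the pair $r<s$ by the remaining category $t$, and write $\ell_t$, $g_t(y_t)$ and $c^{(t)}=\pi_r\pi_s(c_r-c_s)$. Norms $\|\cdot\|_p$ and inner products refer to counting measure. The next lemma excludes large cancellations among the three pairs.

\begin{lemma}\label{lem:stab}
Let $d=2$, let $\pi$ be generic and let $0<\delta<\min_r\pi_r$. Let $\psi\in\U_m(\pi)$ satisfy either (i) $\E_{\pi,G_m}[\psi^2]\le1$ or (ii) $\max|\psi|\le1$. For large $m$ we can write
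\[
\psi(y)=\sum_t\ell_t\,g_t(y_t)+R(y/m)\qquad\text{on }T_\delta,
\]
where $R$ is a polynomial with degree and coefficients bounded by $C$, and $\|g_t\|_2\le Cm^{-1/2}$. In case (ii) we can also have $\|g_t\|_\infty\le C/m$. Moreover,
\begin{equation}\label{key}
\E_0[\psi S_0]=m\sum_tc^{(t)}\langle g_t,B_t\rangle+O(1).
\end{equation}
The constants may depend on $\delta$ but not on $\psi$.
\end{lemma}

\begin{proof}
Start from the decomposition in Lemma \ref{lem:alg}. Fix $t$, use the coordinates $(i,j)=(y_r,y_t)$, and put
\[
\nabla F=F(i,j+1)-F(i,j),\qquad \nabla'F=F(i-1,j+1)-F(i,j).
\]
The first difference keeps $y_r$ fixed and the second keeps $y_s$ fixed. Let $D=D_0+4$. The operator $\mathcal D=\nabla^{D-2}(\nabla')^2$ annihilates $\ell_rg_r$, $\ell_sg_s$ and the polynomial. Since $\ell_t=\pi_{rs}i-\pi_r(m-j)$,
\begin{equation}\label{diff}
\mathcal D\psi(i,j)=\pi_{rs}\,i\,\nabla^Dg_t(j)+(\text{a function of }j).
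\end{equation}

Let $J$ be the set of integers in $[\delta m,(1-\delta)m]$. Let $h$ be supported on $J$ and orthogonal to the polynomials of degree less than $D$. Write $\dagger$ for the adjoint. Summing $D$ times gives $h=(\nabla^\dagger)^Df$, where $f$ is supported on $J$ without its last $D$ points, and
\[
\|(\nabla^\dagger)^{D-l}f\|_p\le m^l\|h\|_p\qquad(0\le l\le D,\ p=1,2).
\]
Fix a smooth nonzero $\chi\ge0$ supported in $(\delta/4,\delta/2)$, and set $v(i)=m\{\chi((i-1)/m)-\chi(i/m)\}$. Then $\sum_iv(i)=0$ and $\sum_i iv(i)\ge m^2/C$, and the differences of $v$ of order $l\le2$ are $O(m^{-l})$.

The function $\mathcal D^\dagger\{v(i)f(j)\}$ is supported in $T_{\delta/5}$. It is a sum of boundedly many products of an $l$th difference of $v$ and a shift of $(\nabla^\dagger)^{D-l}f$, with $l\le2$. Its $p$-norm is therefore at most $Cm^{1/p}\|h\|_p$. Pairing (\ref{diff}) with $v(i)f(j)$ removes the function of $j$, and H\"older's inequality with $1/p+1/p'=1$ gives
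\[
m^2|\langle h,g_t\rangle|\le Cm^{1/p}\|h\|_p\,\|\psi\mathbf 1_{T_{\delta/5}}\|_{p'} .
\]
In case (i) take $p=2$; the last norm is at most $Cm$ by (\ref{llt}). In case (ii) take $p=1$. By duality, $g_t$ differs on $J$ from a polynomial of degree less than $D$ by at most $Cm^{-1/2}$ in the $2$-norm in case (i), and by at most $C/m$ in the maximum norm in case (ii).

Move these polynomials, multiplied by $\ell_t$, into $R$, and set $g_t=0$ outside $J$. The decomposition still holds on $T_\delta$, and the $g_t$ satisfy the stated bounds. It follows that $m^{-2}\sum_{y\in T_\delta}R(y/m)^2\le C$. On polynomials of degree at most $D$ in two variables, these Riemann sums converge to a positive definite quadratic form. So the coefficients of $R$ are bounded.

Finally, $P_0(T_\delta^c)$ is exponentially small, $\E_0[\psi^2]\le C$, and the decomposition is $O(\sqrt m)$ everywhere. We may thus replace $\psi$ by the decomposition in $\E_0[\psi S_0]$, with error $o(1)$. The term $R$ contributes $O(1)$, because $R(Y/m)$ has variance $O(1/m)$ and $S_0$ has mean zero and variance $O(m)$. The other terms are given by Theorem \ref{th:id} and the identity $\E_0[g_tN_{rs}]=m\pi_{rs}\langle g_t,B_t\rangle$.
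\end{proof}

\noindent\emph{Part b), upper bound.} Let $\psi$ satisfy (i), and decompose it by Lemma \ref{lem:stab}. Put
\[
W_t=\{j:|j-m\pi_t|\le m^{2/3}\},\qquad A_t=\{y\in T_\delta:\ y_t\in W_t,\ |\ell_t|\ge\delta m\}.
\]
For large $m$ the three strips $A_t$ are disjoint, since two coordinates in their windows force $\ell_t=O(m^{2/3})$. On $A_t$, each value of $y_r$ or of $y_s$ occurs $O(m^{2/3})$ times. By (\ref{llt}), each of $\ell_rg_r$, $\ell_sg_s$ and $R$ has squared $L^2(P_1)$ norm $O(m^{-1/3})$ on $A_t$. For the remaining term, a Riemann sum gives
\[
\E_1[\ell_t^2g_t^2\mathbf 1_{A_t}]=m\{v_t(\delta)+o(1)\}\|g_t\mathbf 1_{W_t}\|_2^2 .
\]
Here $v_t(\delta)$ is the integral of $(\pi_sp_r-\pi_rp_s)^2\varphi(p)\,dp_r$ over the part of the segment $p_t=\pi_t$ on which $\min_l p_l\ge\delta$ and $|\pi_sp_r-\pi_rp_s|\ge\delta$. Under the Dirichlet law, $p_r/(p_r+p_s)$ is $\mathrm{Beta}(\theta\pi_r,\theta\pi_s)$ and independent of $p_t$. Hence, as $\delta\downarrow0$,
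\[
v_t(\delta)\uparrow v_t=\frac{f_t\,\pi_r\pi_s\,\pi_{rs}^2}{1+\theta\pi_{rs}} .
\]
Adding the contributions of the three strips to $\E[\psi^2]\le1$, we obtain
\begin{equation}\label{strip}
(1-a)\,m\sum_tv_t(\delta)\|g_t\mathbf 1_{W_t}\|_2^2\le1+o(1),
\end{equation}
uniformly in $\psi$.

The mass of $B_t$ outside $W_t$ is smaller than any power of $1/m$. The local limit theorem gives $\|B_t\|_2^2\sim\{2\Gamma(\frac12)\sqrt{m\pi_t\pi_{rs}}\}^{-1}$. By (\ref{split}), (\ref{key}), (\ref{strip}) and the Cauchy--Schwarz inequality,
\[
\dot\psi(c)^2\le\frac{a^2}{1-a}\,m\sum_t\frac{(c^{(t)})^2\|B_t\|_2^2}{v_t(\delta)}+o(\sqrt m).
\]
Divide by $\sqrt m$, let $m\to\infty$ and then let $\delta\downarrow0$. The resulting bound is the quadratic form stated in b).

\medskip
\noindent\emph{Part b), lower bound.} Let $c$ be nonconstant. Take $\psi=c^T\psi_g$ with the weights of Corollary \ref{cor} b), that is, $\psi=\sum_t(c^{(t)}/v_t)\ell_tB_t(y_t)$. Put
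\[
\Lambda_m=m\sum_t(c^{(t)})^2\|B_t\|_2^2/v_t,
\]
which has order $\sqrt m$. Uniformly on $W_t$ we have $mP_1(y_t=j)\to f_t$, so $\E_1[B_tN_{rs}]=O(1)$. Theorem \ref{th:id} then gives $\dot\psi(c)=a\Lambda_m+O(1)$.

Next, $\E_0[\psi^2]=O(1)$ because $\max B_t=O(m^{-1/2})$. The beta-binomial variance formula gives
\[
\E_1[\ell_t^2\mid y_t]=\pi_r\pi_sN_{rs}(N_{rs}+\theta\pi_{rs})/(1+\theta\pi_{rs}),
\]
so the diagonal terms of $\E_1[\psi^2]$ sum to $(1+o(1))\Lambda_m$. In a cross term only points with two coordinates in their windows matter, and there $P_1(y)\le Cm^{-2}$. As $|\ell_t|\le m$ and each $B_t$ sums to one, the cross terms are $O(1)$. Thus
\begin{equation}\label{att}
\dot\psi(c)\sim a\Lambda_m,\qquad \E[\psi^2]\sim(1-a)\Lambda_m,
\end{equation}
and $\dot\psi(c)^2/\E[\psi^2]$ matches the upper bound.

\medskip
\noindent\emph{Parts c) and d).} By (\ref{split}) and the Cauchy--Schwarz inequality, $c^TI(\pi,G_m)c\le a\E_0[S_0^2]+(1-a)\E_1[S_1^2]$. This is the information when the type of each cluster is revealed, and it is at most $(am+C)\,c^T\Delta(\pi)c$.

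For the lower bounds take $\psi=c^T\psi_g$ with the weights (\ref{weight}) and $1\le\kappa\le m$. Near its mean, on the scale $m$, a collapsed table has point probabilities $O(m^{-(d-1)})$ under $P_1$. Elsewhere $g_{rs}^2\le e^{-m/(C\kappa)}$. Summing the Gaussian weight over the lattice gives
\begin{equation}\label{false}
\E_1[g_{rs}^2]\le C(\kappa/m)^{(d-1)/2},\qquad \E_1[\psi^2]\le Cm^2(\kappa/m)^{(d-1)/2}.
\end{equation}
Also $\E_0[\psi^2]\le Cm$ by Theorem \ref{th:id}, and $\dot\psi(c)\ge m\,c^T\Delta(\pi)c/C$ by (\ref{sens}). These constants are uniform over $c$ with $c^T\Delta(\pi)c=1$. Taking $\kappa=1$ proves c).

For $d\ge4$ take $\kappa=\log m$. By (\ref{false}), $P_1$ contributes $o(m)$ to both $\dot\psi(c)$ and $\E[\psi^2]$. Under $P_0$ we have $\E_0[1-g_{rs}]\le(d-1)/(2\kappa)\to0$. Theorem \ref{th:id}, applied to the weights $1-g_{rs}$, gives $\E_0[(\psi-S_0)^2]=o(m)$. Hence
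\begin{equation}\label{att2}
\dot\psi(c)=am\,c^T\Delta(\pi)c+o(m),\qquad \E[\psi^2]=am\,c^T\Delta(\pi)c+o(m),
\end{equation}
which proves d). \qed

\subsection*{Proof of Corollary \ref{cor} and Remark \ref{rem:poly}}

For almost every $\beta$, all of the finitely many vectors $\pi(x,\beta)$ are generic. Since $V_0^{-1}=m\E[\Delta^*(\pi)\otimes xx^T]$ and $\nu(G_m)\sim m(1-a)/(1+\theta)$, the first assertion follows from Theorem \ref{th:main}.

For $\psi=c^T\psi_g$, the quadratic forms $\dot\psi(c)$ and $\E[\psi^2]$ are those whose matrices are combined with $xx^T$ and averaged to give $\Psi$ and $\Omega$. The orders for $\kappa=1$ therefore follow from (\ref{sens}) and (\ref{false}). Statements a) and b) follow from (\ref{att2}) and (\ref{att}).

For the remark, let $\psi$ be a polynomial of fixed degree with $\E[\psi^2]\le1$. By (\ref{llt}) it has bounded coefficients as a function of $y^*/m$. Its variance under $P_0$ is then $O(1/m)$, and (\ref{split}) gives $\dot\psi(c)=O(1)$. \qed

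\subsection*{Proof of Theorem \ref{th:if}}

We claim that $|\E_0[\psi S_0]|\le C\max|\psi|$ for all $\psi\in\U_m(\pi)$. For bounded $m$ this is trivial. For $d=1$ it holds because $\psi$ is a multiple of $y_1-m\pi_1$. For $d=2$ and large $m$ it follows from (\ref{key}) in case (ii), since $|\langle g_t,B_t\rangle|\le\|g_t\|_\infty\le C/m$. Apply the claim at each value of $x$ to the coordinate $\mathrm{IF}_1$ belonging to the first intercept. This gives
\[
1=\E[\mathrm{IF}_1(x,Y)(Y_1-m\pi_1)]\le C\max|\mathrm{IF}_1| .
\]
\qed

\subsection*{Derivation of the design effects in Section \ref{sec:ex}}

Let $\psi=c^T\psi_g$ and $v_c=m\,c^T\Delta(\pi)c=m\sum_{r<s}\pi_r\pi_s(c_r-c_s)^2$.

Under the $m$-inflated law, a cluster forming a single clump has $g_{rs}N_{rs}=0$ for all pairs and contributes nothing. In a multinomial cluster, $\psi=S_0-\sum_{r<s}R_{rs}$ with $R_{rs}=(c_r-c_s)\ell_{rs}\mathbf 1\{N_{rs}=m\}$. These corrections are exponentially small in $L^2$, which gives the limit $1/(1-\rho^2)$. For three equally likely categories put $\epsilon=(2/3)^{m-1}$. Theorem \ref{th:id} gives $\sum\E_0[R_{rs}S_0]=\epsilon v_c$ and $\E_0[(\sum R_{rs})^2]\le3\sum\E_0[R_{rs}^2]=2\epsilon v_c$. Hence $\E_0[\psi^2]\le v_c$, and the design effect is at most $\{(1-\rho^2)(1-\epsilon)^2\}^{-1}$. For $m=21$ and $\rho^2=0.25$ this is less than $1.34$.

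Under the random-clumped law, given that the clump chooses $t$, the counts are multinomial with probabilities $(1-\rho)\pi+\rho e_t$. If $t\in\{r,s\}$, then $g_{rs}=0$ outside an event of exponentially small probability. Otherwise $g_{rs}\to\rho^2$ in probability, and $\ell_{rs}/\sqrt m$ has bounded fourth moment. Given also $Y_t$, the sum of $(c_r-c_s)\ell_{rs}$ over the pairs avoiding $t$ has mean zero and variance $(m-Y_t)\sum\pi_r\pi_s(c_r-c_s)^2$, the sum being over the same pairs. Therefore
\begin{align*}
\dot\psi(c)/m&\to\rho^2(1-\rho)\sum_{r<s}\pi_r\pi_s(c_r-c_s)^2(1-\pi_{rs}),\\
\E[\psi^2]/m&\to\rho^4(1-\rho)\sum_{r<s}\pi_r\pi_s(c_r-c_s)^2\sum_{t\ne r,s}\pi_t(1-\pi_t).
\end{align*}
Both forms are positive for nonconstant $c$, so the design effect has a finite limit. Substituting $\pi_r=1/(d+1)$ gives the stated value. The Dirichlet-multinomial statement is the bound on $\E_1[S_1^2]$ in (\ref{split}). \qed

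\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Altham, P. M. E. (1976). Discrete variable analysis for individuals grouped into families. \emph{Biometrika} 63, 263--269.
\item Begg, C. B. and Gray, R. (1984). Calculation of polychotomous logistic regression parameters using individualized regressions. \emph{Biometrika} 71, 11--18.
\item Binder, D. A. (1983). On the variances of asymptotically normal estimators from complex surveys. \emph{Int. Statist. Rev.} 51, 279--292.
\item Bj\"ornberg, J. E., Mailler, C., M\"orters, P. and Ueltschi, D. (2020). Characterising random partitions by random colouring. arXiv:1907.05960.
\item Brookner, A., Corwin, D., Etingof, P. and Sam, S. V. (2016). On Cohen--Macaulayness of $S_n$-invariant subspace arrangements. arXiv:1410.5096.
\item Castilla, E., Ghosh, A., Mart\'{\i}n, N. and Pardo, L. (2019). Robust semiparametric inference for polytomous logistic regression with complex survey design. arXiv:1904.02219.
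\item Castilla, E., Mart\'{\i}n, N. and Pardo, L. (2018). Minimum phi-divergence estimators for multinomial logistic regression with complex sample design. \emph{AStA Adv. Statist. Anal.} 102, 381--411.
\item Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{J. Econometrics} 34, 305--334.
\item Cohen, J. E. (1976). The distribution of the chi-squared statistic under clustered sampling from contingency tables. \emph{J. Amer. Statist. Assoc.} 71, 665--670.
\item Crowder, M. (1987). On linear and quadratic estimating functions. \emph{Biometrika} 74, 591--597.
\item Etingof, P. and Rains, E. (2016). On Cohen--Macaulayness of algebras generated by generalized power sums, with an appendix by M. Feigin. arXiv:1507.07485.
\item Forsstr\"om, M. P. and Steif, J. E. (2019). An analysis of the induced linear operators associated to divide and color models. arXiv:1911.00513.
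\item Liang, Y. and Yuan, H. (2020). Learning entangled single-sample Gaussians in the subset-of-signals model. \emph{Proc. Conference on Learning Theory}.
\item McCullagh, P. (1983). Quasi-likelihood functions. \emph{Ann. Statist.} 11, 59--67.
\item Morel, J. G. (1989). Logistic regression under complex survey designs. \emph{Survey Methodology} 15, 203--223.
\item Morel, J. G. and Nagaraj, N. K. (1993). A finite mixture distribution for modelling multinomial extra variation. \emph{Biometrika} 80, 363--371.
\item Mosimann, J. E. (1962). On the compound multinomial distribution, the multivariate $\beta$-distribution, and correlations among proportions. \emph{Biometrika} 49, 65--82.
\item Neerchal, N. K. and Morel, J. G. (1998). Large cluster results for two parametric multinomial extra variation models. \emph{J. Amer. Statist. Assoc.} 93, 1078--1087.
\item Pitman, J. (2001). Random mappings, forests, and subsets associated with Abel--Cayley--Hurwitz multinomial expansions. \emph{S\'em. Lothar. Combin.} 46.
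\item Sergeev, A. N. and Veselov, A. P. (2004). Deformed quantum Calogero--Moser problems and Lie superalgebras. \emph{Comm. Math. Phys.} 245, 249--278.
\item Steif, J. E. and Tykesson, J. (2019). Generalized divide and color models. arXiv:1702.04296.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\end{list}}

\end{document}
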